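\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\App}{App}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\refine}{refine}

\begin{document}
\title{Adaptive HDG methods for Neumann boundary control problems: computing the control beyond the energy rate}
\author{Claude}
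\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear-quadratic Neumann boundary control problem with box constraints on a Lipschitz polygon ($d=2$) or polyhedron ($d=3$). It is discretized by the hybridizable discontinuous Galerkin method of degree $k\ge1$, with stabilization of order $1/h$ and a variationally discretized control. We weight the residual indicators by the mesh size and the distance to the boundary, and prove that the resulting estimator bounds the $L^2$ error of the control without convexity or mesh grading assumptions. An adaptive algorithm with D\"orfler marking, exact solves and an automatic safeguard attains every rate that this estimator allows on bisection meshes, for every bulk parameter in $(0,1)$ and without a fineness condition on the initial mesh. For $\sigma<k$ if $d=2$, and $\sigma<\min\{2k/3,1\}$ if $d=3$, the estimator decays like $N^{-\sigma}$ in the number $N$ of elements if and only if the weighted data oscillation can be reduced at that rate. Nothing is assumed about the active set. On polygons with smooth data the control error is $O(N^{-k})$, which is twice the energy rate. For data of Sobolev smoothness $s$ it is $O(N^{-(s+3/2)/(d-1)})$, provided that $d=2$ and $k>s+2$, or $d=3$, $k\ge2$ and $s<1/2$. This last exponent is the best possible for any method in the sense of metric entropy.
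\end{abstract}

\section{Introduction}
\label{sec1}
Boundary control problems arise whenever a diffusion process can be influenced only through the surface of a body. Their solutions are singular at the corners and edges of the domain, and also where the control reaches its bounds. The latter places are not known in advance, so adaptive methods are the natural tool. The quantity that is finally put to use is the control, while the state and the adjoint state serve mainly to compute it. One therefore wants to know how many elements an adaptive method needs to deliver the control with a certified accuracy.

Residual estimators for Neumann boundary control go back to Liu and Yan \cite{ly}, and were developed further in \cite{hiis,krs,by,gkvw}. Leng and Chen \cite{lc} introduced such an estimator for the hybridizable discontinuous Galerkin (HDG) method \cite{cgl} with variational discretization \cite{hinze}, and observed optimal energy rates numerically. In these works the control error is estimated together with the energy errors of the state and the adjoint state. Apart from degenerate cases, such an estimator cannot decay faster than $N^{-k/d}$, where $N$ is the number of elements and $k$ the polynomial degree. On convex domains, Gaspoz, Kreuzer, Veeser and Wollner \cite{gkvw} also bound a compact part of the error by higher-order terms.

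The a priori theory shows that the control can converge faster. For linear elements, Apel, Pfefferer and R\"osch \cite{apr} obtained the order $h^2|\ln h|^{3/2}$ on graded meshes of polygons with H\"older continuous data; see \cite{apw} for polyhedra. Pfefferer and Vexler \cite{pv} used estimates weighted by the distance to the boundary to prove the order $h^2|\ln h|$ on convex polyhedra with edge angles below $2\pi/3$. Boundary concentrated and $hp$ discretizations were studied in \cite{bpw,ww,pw}. On the a posteriori side, the closest work is that of Bertoluzza, Burman and He \cite{bbh}. They bound the $H^{-1/2}$ error of the normal flux in a Dirichlet problem by residuals with weights of the form $\min\{1,(h/\dist)^k\}$.

For the convergence of adaptive methods we refer to \cite{bdd,st07,ckns} for conforming elements, to \cite{cnz} for HDG methods with small stabilization, and to \cite{gy} for distributed control on a fine initial mesh. Diening and Storn \cite{ds} recently proved optimal energy rates for the Poisson problem for all bulk parameters below one. For the $L^2(\Omega)$ error, Demlow and Stevenson \cite{dst} proved optimality on convex domains with sufficiently mild mesh grading, and this approach was applied to distributed control in \cite{lc17}. We know of no adaptive method that has been proved to compute a Neumann boundary control at twice the energy rate.

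In this paper we provide such a method, for the HDG scheme of \cite{lc} on any Lipschitz polygon or polyhedron. The indicator of an element $K$ is multiplied by
\[
\omega_K=h_K^{1/2}\min\Big\{1,\frac{h_K}{\dist(K,\partial\Omega)}\Big\}^{k-1/2},
\]
and we prove three results.
\begin{enumerate}
\item The weighted estimator bounds $\|u-u_h\|_{0,\partial\Omega}$ (Theorem \ref{thm:rel}).
\item An adaptive algorithm with D\"orfler marking attains every algebraic rate that the estimator can attain on bisection meshes (Theorem \ref{thm:opt}). It contains a safeguard that acts a bounded number of times. No parameter has to be chosen small or large.
\item Below the ceiling $\sigma_*=k$ for $d=2$, and $\sigma_*=\min\{2k/3,1\}$ for $d=3$, this rate is exactly the rate of the weighted data oscillation (Theorem \ref{thm:main}). In this range, corners, edges and the active set do not affect the rate.
\end{enumerate}
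For a source and a target in $H^s(\Omega)$, and boundary data in $H^{s+1/2}$ on each side, the control error is therefore bounded as follows (Corollary \ref{cor}). Here $N$ counts the elements of all meshes used by the algorithm.
\[
\begin{array}{c|c|c}
d&\text{assumptions}&\|u-u_h\|_{0,\partial\Omega}\\ \hline
2& s>k-1& O(N^{-k})\\
2& k>s+2& O(N^{-(s+3/2)})\\
3& k=1,\ s>0& O(N^{-2/3})\\
3& k\ge2,\ s<1/2& O(N^{-(s+3/2)/2})
\end{array}
\]
The first and third exponents are twice the energy exponent $k/d$. The second and fourth are those of the metric entropy of the set of optimal controls, and hence cannot be improved in the worst case (Theorem \ref{thm:low}). We assume throughout that integrals are evaluated, and discrete problems solved, exactly.

Sections \ref{sec2} and \ref{sec3} describe the problem and its discretization. Reliability and efficiency are the subjects of Sections \ref{sec4} and \ref{sec5}. The adaptive algorithm is analyzed in Section \ref{sec6}, and its rates are determined in Section \ref{sec7}. We conclude in Section \ref{sec8}.

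We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Unless more is said, $C$ depends only on $\Omega$, the initial mesh, $k$, the regularization parameter and the scaling of the stabilization.

\section{The Neumann boundary control problem}
\label{sec2}
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$, and let $\delta(x)=\dist(x,\Gamma)$. The norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$, of Slobodeckij type for fractional $s$. We use $(\cdot,\cdot)$ for volume integrals and $\langle\cdot,\cdot\rangle$ for surface integrals, over $\Omega$ and $\Gamma$ if no set is indicated.

Let $L=-\Delta+1$ and $a(v,w)=(\nabla v,\nabla w)+(v,w)$. For $F\in L^2(\Omega)$ and $G\in L^2(\Gamma)$, we denote by $\cG(F,G)$ the function $v\in H^1(\Omega)$ with
\[
a(v,w)=(F,w)+\langle G,w\rangle\qquad\forall w\in H^1(\Omega),
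\]
that is, $Lv=F$ and $\partial_nv=G$.

Fix $f,y_d\in L^2(\Omega)$, $g\in L^2(\Gamma)$, $\alpha>0$ and real numbers $u_a<u_b$. The control problem is
\[
\min_{v\in U_{ad}}J(v)=\frac12\|\cG(f,v+g)-y_d\|_{0,\Omega}^2+\frac\alpha2\|v\|_{0,\Gamma}^2,
\]
where $U_{ad}=\{v\in L^2(\Gamma):u_a\le v\le u_b\}$. Its unique solution $u$ is characterized by \cite{lions}
\begin{equation}\label{opt}
y=\cG(f,u+g),\quad z=\cG(y-y_d,0),\quad\langle\alpha u+z,v-u\rangle\ge0\quad\forall v\in U_{ad}.
\end{equation}
The inequality says that $u=\Pi_{U_{ad}}(-z/\alpha)$, where $\Pi_{U_{ad}}$ is pointwise truncation to $[u_a,u_b]$. The fluxes are $\mathbf p=-\nabla y$ and $\mathbf q=-\nabla z$.

\section{The HDG discretization}
\label{sec3}
Let $\cT_0$ be a conforming simplicial mesh of $\Omega$ that satisfies the labeling condition of \cite{st08}, and let $\bT$ be the family of its conforming refinements by newest vertex bisection. This family is uniformly shape regular. We write $\cS\le\cT$ if $\cT$ refines $\cS$. The coarsest refinement of $\cT$ in $\bT$ in which all elements of $\cM\subset\cT$ are bisected is $\refine(\cT,\cM)$. A \emph{descendant} is an element of some mesh in $\bT$. We use the following facts.
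\begin{itemize}
\item[(M1)] A mesh obtained from $\cT_0$ by successive calls of $\refine$ with marked sets $\cM_i$ has $\lesssim1+\sum_i\#\cM_i$ elements \cite{bdd,st08}.
\item[(M2)] For each finite set $\mathcal F$ of descendants there is $\cT\in\bT$ with $\cT\cap\mathcal F=\emptyset$ and $\#\cT\lesssim1+\#\mathcal F$. In particular, $\#\refine(\cS,\cS)\lesssim\#\cS$.
\item[(M3)] Two meshes $\cS,\cT\in\bT$ have a common refinement in $\bT$, their overlay, with at most $\#\cS+\#\cT$ elements \cite{ckns}. The simplices of $\cS\cup\cT$ that are maximal under inclusion form a common coarsening $\cS\wedge\cT\in\bT$.
\end{itemize}
Fact (M2) follows from (M1) by repeatedly marking the elements that belong to $\mathcal F$. For the conformity of $\cS\wedge\cT$, note that the intersection of two of its elements is a convex union of subsimplices of each of them, hence a common subsimplex.

For $\cM\subset\cT$, let $\cN(\cM)$ be the set of elements of $\cT$ that touch an element of $\cM$. Since $\Omega$ is Lipschitz, the elements containing a given point are connected through faces. We put
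\[
h_K=|K|^{1/d},\qquad\delta_K=\max\{h_K,\dist(K,\Gamma)\},\qquad\omega_K=h_K^k\delta_K^{1/2-k}.
\]
These quantities are comparable on touching elements. We have $\omega_K\le h_K^{1/2}$, with equality if $\dist(K,\Gamma)\le h_K$. The formula for $\omega_K$ in the introduction shows that
\begin{equation}\label{child}
\omega_{K'}^2\le\kappa\,\omega_K^2\quad\text{for each child $K'$ of $K$},\qquad\kappa=2^{-1/d}.
\end{equation}

Fix $k\ge1$ and $\cT\in\bT$. Let $X_h$ consist of the pairs $\ul v=(v_h,\widehat v_h)$, where $v_h$ is a polynomial of degree at most $k$ on each element and $\widehat v_h$ is one on each face. Define $D\ul v\in\mathcal P^k(K)^d$ on each $K$ by
\begin{equation}\label{defD}
(D\ul v,\mathbf r)_K=(\nabla v_h,\mathbf r)_K-\langle v_h-\widehat v_h,\mathbf r\cdot\mathbf n\rangle_{\partial K}\qquad\forall\mathbf r\in\mathcal P^k(K)^d.
\end{equation}
With stabilization parameters $\tau_K\approx h_K^{-1}$, let
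\[
a_h(\ul v,\ul w)=\sum_{K\in\cT}\Big((D\ul v,D\ul w)_K+\tau_K\langle v_h-\widehat v_h,w_h-\widehat w_h\rangle_{\partial K}\Big)+(v_h,w_h).
\]
The scheme of \cite{lc} has $\tau_K=1/\operatorname{diam}K$. After elimination of the fluxes $\mathbf p_h=-D\ul y$ and $\mathbf q_h=-D\ul z$, it seeks $\ul y,\ul z\in X_h$ and $u_h\in U_{ad}$ with
\begin{subequations}\label{hdg}
\begin{align}
a_h(\ul y,\ul w)&=(f,w_h)+\langle u_h+g,\widehat w_h\rangle&&\forall\ul w\in X_h,\\
a_h(\ul z,\ul w)&=(y_h-y_d,w_h)&&\forall\ul w\in X_h,\\
\langle\alpha u_h+\widehat z_h,v-u_h\rangle&\ge0&&\forall v\in U_{ad}.\label{hdg3}
\end{align}
\end{subequations}
The form $a_h$ is symmetric and positive definite. Thus \eqref{hdg} is the optimality system of a strongly convex problem and has exactly one solution.

\section{The weighted a posteriori error estimator}
\label{sec4}
\subsection{Auxiliary results}
Let $\Pi^o$ and $\Pi^\partial$ be the $L^2$-projections onto polynomials of degree at most $k$ on elements and on faces, and let $Iw=(\Pi^ow,\Pi^\partial w)$ for $w\in H^1(\Omega)$. We define
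\begin{gather*}
e_K(w)=\min_{p\in\mathcal P^k(K)}\|\nabla(w-p)\|_{0,K},\qquad j_K(\ul v)=h_K^{-1/2}\|v_h-\widehat v_h\|_{0,\partial K},\\
\osc_K(F,G)^2=h_K^2\|F-\Pi^oF\|_{0,K}^2+h_K\|G-\Pi^\partial G\|_{0,\partial K\cap\Gamma}^2.
\end{gather*}

\begin{lemma}\label{lem:cons}
For $v,w\in H^1(\Omega)$ we have $DIw=\Pi^o\nabla w$, $j_K(Iw)\lesssim e_K(w)$, and
\begin{align}
|a(v,w)-a_h(Iv,Iw)|&\lesssim\sum_{K\in\cT}e_K(v)e_K(w),\label{cons1}\\
|(F,w-\Pi^ow)+\langle G,w-\Pi^\partial w\rangle|&\lesssim\sum_{K\in\cT}\osc_K(F,G)e_K(w).\label{cons2}
\end{align}
\end{lemma}
\begin{proof}
Integration by parts in \eqref{defD} gives $DIw=\Pi^o\nabla w$. The contribution of $K$ to the difference in \eqref{cons1} is therefore
\begin{multline*}
(\nabla v-\Pi^o\nabla v,\nabla w-\Pi^o\nabla w)_K+(v-\Pi^ov,w-\Pi^ow)_K\\
-\tau_K\langle\Pi^ov-\Pi^\partial v,\Pi^ow-\Pi^\partial w\rangle_{\partial K}.
\end{multline*}
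All claims now follow from orthogonality and the standard bound
\begin{equation}\label{proj}
\|\nabla w-\Pi^o\nabla w\|_{0,K}+h_K^{-1}\|w-\Pi^ow\|_{0,K}+h_K^{-1/2}\|w-\Pi^ow\|_{0,\partial K}\lesssim e_K(w).
\end{equation}
\end{proof}

Next we need a moment preserving smoother of the type used in \cite{ez}.

\begin{lemma}\label{lem:lift}
There is a map $E:X_h\to H^1(\Omega)$ with $IE\ul v=\ul v$ and
\begin{multline*}
\|\nabla(E\ul v-v_h)\|_{0,K}+h_K^{-1}\|E\ul v-v_h\|_{0,K}\\+h_K^{-1/2}\|E\ul v-\widehat v_h\|_{0,\partial K}\lesssim\sum_{K'\in\cN(K)}j_{K'}(\ul v).
\end{multline*}
\end{lemma}
\begin{proof}
Let $v_0$ be the continuous function obtained by averaging $v_h$ at the Lagrange nodes. The jump of $v_h$ across an interior face is bounded by the values of $|v_h-\widehat v_h|$ on its two sides, so $v_0$ satisfies the estimate \cite{kp}. On each face, add the face bubble times a polynomial of degree $k$ so that the face moments become those of $\widehat v_h$. Then, on each element, add the element bubble times a polynomial so that the volume moments become those of $v_h$. By scaling, both corrections obey the same estimate.
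\end{proof}

Our substitute for convexity is the following theorem of Jerison and Kenig \cite{jk81,jk95}; see also \cite{bgm}. \emph{Let $D$ be a bounded Lipschitz domain, $v\in H^1(D)$ and $\Delta v\in L^2(D)$. If one of the norms}
\begin{equation}\label{jk}
\|v\|_{3/2,D},\qquad\|\partial_nv\|_{0,\partial D},\qquad\|v\|_{1,\partial D}
\end{equation}
\emph{is finite, then the other two are bounded by a constant times its sum with $\|v\|_{1,D}+\|\Delta v\|_{0,D}$.}

\begin{lemma}\label{lem:32}
Let $F\in L^2(\Omega)$ be extended by zero, and let $G\in L^2(\Gamma)$. Then
\[
\|\cG(F,G)\|_{3/2,\Omega}\lesssim\|F\|_{-1/2,\mathbb R^d}+\|G\|_{0,\Gamma}.
\]
\end{lemma}
\begin{proof}
Let $v_0\in H^2(\mathbb R^d)$ solve $Lv_0=F$ in $\mathbb R^d$, so that $\|v_0\|_{3/2,\mathbb R^d}\lesssim\|F\|_{-1/2,\mathbb R^d}$. Outside $\Omega$ we have $\Delta v_0=v_0$. Applying \eqref{jk} on the components of $B\setminus\overline\Omega$, for a large ball $B$, gives $\|\partial_nv_0\|_{0,\Gamma}\lesssim\|F\|_{-1/2,\mathbb R^d}$. It remains to apply \eqref{jk} in $\Omega$ to $\cG(F,G)-v_0=\cG(0,G-\partial_nv_0)$.
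\end{proof}

We call a triple $(\bxi,F,G)\in C_c^\infty(\Omega)^d\times H^{k-1}_{loc}(\Omega)\times L^2(\Gamma)$ \emph{admissible} if
\[
\sum_{i=0}^k\|\delta^{i-1/2}\nabla^i\bxi\|_{0,\Omega}+\sum_{i=0}^{k-1}\|\delta^i\nabla^iF\|_{0,\Omega}+\|G\|_{0,\Gamma}\le1.
\]
For $\psi\in H^1(\Omega)$ we define the weak, mesh independent norm
\[
\|\psi\|_*=\sup\big\{(\nabla\psi,\bxi)+(\psi,F)+\langle\psi,G\rangle:(\bxi,F,G)\text{ admissible}\big\}.
\]
Clearly $\|\psi\|_{0,\Gamma}\le\|\psi\|_*$. The next lemma explains the choice of the weights. The use of interior regularity for this purpose is as in \cite{bbh}.

\begin{lemma}\label{lem:dual}
Let $(\bxi,F,G)$ be admissible and $w=\cG(F-\nabla\cdot\bxi,G)$. Then $(0,cw,0)$ is admissible for a constant $c\approx1$, and for every $\cT\in\bT$
\[
\|w\|_{3/2,\Omega}^2+\sum_{K\in\cT}\omega_K^{-2}e_K(w)^2\lesssim1.
\]
\end{lemma}
\begin{proof}
Consider the double integral that defines $|\bxi|_{1/2,\mathbb R^d}^2$. By the mean value formula, the pairs with $|x-x'|<\frac12\max\{\delta(x),\delta(x')\}$ contribute $\lesssim\|\delta^{1/2}\nabla\bxi\|_{0,\Omega}^2$. The other pairs contribute $\lesssim\|\delta^{-1/2}\bxi\|_{0,\Omega}^2$. Hence $\|\nabla\cdot\bxi\|_{-1/2,\mathbb R^d}\lesssim1$, and Lemma \ref{lem:32} gives $\|w\|_{3/2,\Omega}\lesssim1$.

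Let $B$ be a ball of radius $r$ with $2B\subset\Omega$, and let $p$ be the affine function with the same mean value and mean gradient as $w$ on $2B$. Then $\|\nabla(w-p)\|_{0,2B}\lesssim r^{1/2}|\nabla w|_{1/2,2B}$. Scaled interior regularity \cite[Chap.~4]{mclean}, applied to $w-p$, yields
\begin{equation}\label{interior}
\sum_{i=2}^{k+1}r^{i-3/2}|w|_{i,B}\lesssim\|w\|_{3/2,2B}+\sum_{i=0}^{k-1}r^{i+1/2}|Lw|_{i,2B}.
\end{equation}
Summing the squares over a Whitney covering, we obtain $\|\delta^{i-3/2}\nabla^iw\|_{0,\Omega}\lesssim1$ for $2\le i\le k+1$. This proves the admissibility claim.

If $\dist(K,\Gamma)\ge h_K$, then $e_K(w)\lesssim h_K^k|w|_{k+1,K}\le\omega_K\|\delta^{k-1/2}\nabla^{k+1}w\|_{0,K}$. Otherwise $e_K(w)\lesssim h_K^{1/2}|\nabla w|_{1/2,K}=\omega_K|\nabla w|_{1/2,K}$. Summation completes the proof.
\end{proof}

It will be essential to take the weights from a mesh $\cS\le\cT$ that may be coarser than the computational mesh. For $\cM\subset\cS$ and numbers $x=(x_K)_{K\in\cT}$ we write
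\[
[x]_\cM^2=\sum_{Q\in\cM}\omega_Q^2\sum_{K\in\cT,\,K\subset Q}x_K^2.
\]
By \eqref{child}, $[x]_\cT\le[x]_\cS$. For a vertex $P$ of $\cS$, let $\chi_P$ be its hat function and $\omega_P$ the largest weight of an element of $\cS$ containing $P$. Given $\psi\in H^1(\Omega)$, let $c_P$ be its mean value over the support of $\chi_P$. For a simplex $K\subset Q\in\cS$ we set $\lambda_K^2=h_Q^{-2}\sum_{P\in Q}\|\psi-c_P\|_{0,K}^2$, and we define
\[
W_\cS(\psi)^2=\sum_{Q\in\cS}\omega_Q^2\|\nabla\psi\|_{0,Q}^2,\qquad\Lambda_\cS(\psi)^2=\sum_{Q\in\cS}\omega_Q^2\big(\lambda_Q^2+\|\psi\|_{0,Q}^2\big).
\]

\begin{lemma}\label{lem:ehr}
For each $\epsilon>0$ there is $C_\epsilon$ such that
\[
\Lambda_\cS(\psi)\le\epsilon W_\cS(\psi)+C_\epsilon\|\psi\|_*\qquad\forall\cS\in\bT,\ \psi\in H^1(\Omega).
\]
\end{lemma}
\begin{proof}
Let $\psi_Q$ be the mean value of $\psi$ on $Q$, and let
\[
m_Q=h_Q^{-1}\|\psi-\psi_Q\|_{0,Q}+h_Q^{-1/2}\|\psi-\psi_Q\|_{0,\partial Q}.
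\]
On the reference simplex, fix a sequence of smooth vector fields, compactly supported in the interior, that is dense in $L^2$. Let $\bxi_{Q,l}$ be their Piola transforms to $Q$, multiplied by $h_Q^{d/2-1}$. There is $n=n(\epsilon)$ such that
\begin{equation}\label{ehr}
m_Q\le\epsilon\|\nabla\psi\|_{0,Q}+C_\epsilon\sum_{l\le n}|(\nabla\psi,\bxi_{Q,l})|.
\end{equation}
By scaling, it suffices to check this on the reference simplex. If it failed there, we would find functions with mean zero, gradients of norm one and $m_Q>\epsilon$ that converge weakly to zero in $H^1$. This contradicts the compactness of the embedding and of the trace map.

We have $\|\nabla^i\bxi_{Q,l}\|_{0,Q}\le C_\epsilon h_Q^{-i}$. On the support of $\bxi_{Q,l}$, the function $\delta$ is comparable to $\delta_Q$ with constants depending on $\epsilon$. Moreover,
\[
\omega_Q\delta_Q^{i-1/2}h_Q^{-i}=(h_Q/\delta_Q)^{k-i}\le1\qquad(0\le i\le k).
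\]
Thus $(C_\epsilon^{-1}\sum_Qt_Q\omega_Q\bxi_{Q,l},0,0)$ is admissible whenever $\sum_Qt_Q^2\le1$. This gives $\sum_Q\omega_Q^2(\nabla\psi,\bxi_{Q,l})^2\le C_\epsilon^2\|\psi\|_*^2$. In the same way $\sum_Q\omega_Q^2(\psi,\zeta_Q)^2\lesssim\|\psi\|_*^2$, where $\zeta_Q$ is the $L^2$-normalized affine image of a fixed nonnegative bump function.

Finally, $\|\psi\|_{0,Q}\lesssim m_Q+|(\psi,\zeta_Q)|$. Comparing mean values across common faces, we also get $\lambda_Q\lesssim\sum_{Q'\in\cN(Q)}m_{Q'}$. We sum with the weights $\omega_Q^2$, insert \eqref{ehr} and rescale $\epsilon$.
\end{proof}

For $\cM\subset\cS$ and $\psi\in H^1(\Omega)$ we shall use the functions
\begin{equation}\label{test}
\varpi=\sum_P\omega_P^2\chi_P,\qquad w=\sum_P\omega_P^2\chi_P(\psi-c_P),
\end{equation}
where $P$ runs over the vertices of the elements of $\cM$. Both vanish outside $\cN(\cM)$. We have $0\le\varpi\lesssim\omega_Q^2$ on every $Q\in\cS$, and $\varpi\ge\omega_Q^2$ on $Q\in\cM$. Furthermore,
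\begin{equation}\label{testb}
\|\nabla w-\varpi\nabla\psi\|_{0,K}+\|w\|_{0,K}\lesssim\omega_Q^2\lambda_K\qquad(K\subset Q).
\end{equation}
Since the weights are bounded, it follows that $\|w\|_{0,\Gamma}\lesssim\|w\|_{1,\Omega}\lesssim W_\cS(\psi)+\Lambda_\cS(\psi)$.

\begin{lemma}\label{lem:stab}
Let $\cS\le\cT$, $\psi,\Phi\in H^1(\Omega)$ and $\varphi\in L^2(\Gamma)$. Suppose that
\[
|a(\psi,w)-(\Phi,w)-\langle\varphi,w\rangle|\le\sum_{K\in\cT}x_Ke_K(w)\qquad\forall w\in H^1(\Omega).
\]
Then
\begin{align*}
\|\psi\|_*&\lesssim[x]_\cT+\|\Phi\|_*+\|\varphi\|_{0,\Gamma},\\
W_\cS(\psi)+\Lambda_\cS(\psi)&\lesssim[x]_\cS+\|\Phi\|_*+\Lambda_\cS(\Phi)+\|\varphi\|_{0,\Gamma}.
\end{align*}
\end{lemma}
\begin{proof}
For $w$ as in Lemma \ref{lem:dual} we have $(\nabla\psi,\bxi)+(\psi,F)+\langle\psi,G\rangle=a(\psi,w)$. The first bound therefore follows from that lemma and the Cauchy--Schwarz inequality.

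Now take $w$ from \eqref{test} with $\cM=\cS$, and abbreviate $W=W_\cS(\psi)$ and $\Lambda=\Lambda_\cS(\psi)$. By \eqref{testb},
\[
W^2\le a(\psi,w)+C\Lambda(W+\Lambda)\lesssim\big([x]_\cS+\Lambda_\cS(\Phi)+\|\varphi\|_{0,\Gamma}+\Lambda\big)(W+\Lambda).
\]
Lemma \ref{lem:ehr} with small $\epsilon$ and the first bound finish the proof.
\end{proof}

\subsection{Reliability of the error estimator}
The indicators and the weighted estimator are
\begin{gather*}
\eta_K^2=j_K(\ul y)^2+j_K(\ul z)^2+\osc_K(f,g)^2+\osc_K(y_d,0)^2+\osc_K(0,u_h)^2,\\
\rho(\cT)=[\eta]_\cT=\Big(\sum_{K\in\cT}\omega_K^2\eta_K^2\Big)^{1/2}.
\end{gather*}

\begin{remark}
By \eqref{defD}, \eqref{hdg} and inverse inequalities, $\eta_K$ is equivalent to the indicator of \cite{lc} supplemented by the boundary oscillations. Boundary oscillation is absent from \cite{lc}, but some such term is necessary. Indeed, let $u_a<0<u_b$, $f=y_d=0$ and $g\neq0$ with $\Pi^\partial g=0$. Then the discrete solution and all other terms vanish, although $(y,u)\ne0$.
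\end{remark}

Let $\psi_y=y-E\ul y$, $\psi_z=z-E\ul z$ and $\bar\eta_K=\sum_{K'\in\cN(K)}\eta_{K'}$. Note that $[\bar\eta]_\cS\lesssim[\eta]_\cS$ for all $\cS\le\cT$. We subtract \eqref{hdg}, tested with $Iw$, from \eqref{opt}, tested with $w\in H^1(\Omega)$. Lemma \ref{lem:cons} with $v=E\ul y$ and $v=E\ul z$, together with Lemma \ref{lem:lift}, gives
\begin{equation}\label{errA}
|a(\psi_y,w)-\langle u-u_h,w\rangle|+|a(\psi_z,w)-(\psi_y,w)|\lesssim\sum_{K\in\cT}\bar\eta_Ke_K(w).
\end{equation}
Here we also used $(E\ul y-y_h,w)=(E\ul y-y_h,w-\Pi^ow)$.

\begin{theorem}\label{thm:rel}
For every $\cT\in\bT$ we have, with constants independent of $\alpha$,
\begin{equation}\label{relu}
\|u-u_h\|_{0,\Gamma}\lesssim\alpha^{-1}\rho(\cT),\qquad J(u_h)-J(u)\lesssim\alpha^{-1}\rho(\cT)^2.
\end{equation}
Moreover, with a constant that may depend on $\alpha$,
\begin{equation}\label{rely}
\|y-\widehat y_h\|_{0,\Gamma}^2+\sum_{K\in\cT}\omega_K^2\big(\|\mathbf p-\mathbf p_h\|_{0,K}^2+\|y-y_h\|_{1,K}^2\big)\lesssim\rho(\cT)^2,
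\end{equation}
and the same holds for the adjoint variables.
\end{theorem}
\begin{proof}
Let $\varphi=u-u_h$, $w_1=\cG(0,\varphi)$ and $w_2=\cG(w_1,0)$. Two applications of Lemma \ref{lem:dual} give $\sum_K\omega_K^{-2}e_K(w_i)^2\lesssim\|\varphi\|_{0,\Gamma}^2$ for $i=1,2$. Write $\doteq$ for equality up to $C\rho(\cT)\|\varphi\|_{0,\Gamma}$. Since $\omega_K=h_K^{1/2}$ at the boundary, Lemma \ref{lem:lift} and \eqref{errA} show that
\begin{align*}
\langle z-\widehat z_h,\varphi\rangle\doteq\langle\psi_z,\varphi\rangle&=a(\psi_z,w_1)\doteq(\psi_y,w_1)\\
&=a(\psi_y,w_2)\doteq\langle\varphi,w_2\rangle=\|w_1\|_{0,\Omega}^2.
\end{align*}
Using \eqref{opt}, and then $\langle\alpha u_h+\widehat z_h,\varphi\rangle\ge0$ from \eqref{hdg3}, we obtain
\begin{align*}
\tfrac\alpha2\|\varphi\|_{0,\Gamma}^2\le J(u_h)-J(u)&=-\langle\alpha u+z,\varphi\rangle+\tfrac\alpha2\|\varphi\|_{0,\Gamma}^2+\tfrac12\|w_1\|_{0,\Omega}^2\\
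&\le-\langle z-\widehat z_h,\varphi\rangle+\tfrac12\|w_1\|_{0,\Omega}^2\le C\rho(\cT)\|\varphi\|_{0,\Gamma}.
\end{align*}
This proves \eqref{relu}. Next we apply Lemma \ref{lem:stab} to \eqref{errA}, first for $\psi_y$ and then for $\psi_z$. For $\psi\in\{\psi_y,\psi_z\}$ and every $\cS\le\cT$, this gives
\begin{equation}\label{twolevel}
\|\psi\|_*\lesssim\rho(\cT),\qquad W_\cS(\psi)+\Lambda_\cS(\psi)\lesssim[\eta]_\cS.
\end{equation}
Estimate \eqref{rely} follows from the case $\cS=\cT$, Lemma \ref{lem:lift} and the bound $\|D\ul y-\nabla y_h\|_{0,K}\lesssim j_K(\ul y)$.
\end{proof}

\section{Efficiency of the error estimator}
\label{sec5}
The estimator is locally efficient for the error in \eqref{rely}, up to the oscillations of $f$, $g$, $y_d$ and $u_h$. Indeed, the Brezzi--Douglas--Marini degrees of freedom provide $\mathbf r\in\mathcal P^k(K)^d$ with $\mathbf r\cdot\mathbf n=y_h-\widehat y_h$ on $\partial K$ and $\|\mathbf r\|_{0,K}\lesssim h_Kj_K(\ul y)$. Inserting it into \eqref{defD} gives
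\[
j_K(\ul y)\lesssim\|\mathbf p_h+\nabla y_h\|_{0,K}\le\|\mathbf p-\mathbf p_h\|_{0,K}+\|\nabla(y-y_h)\|_{0,K},
\]
and likewise for $\ul z$.

For the adaptive algorithm we need a stronger statement, which compares $\eta$ with local best approximation errors. For any descendant $K$, let
\[
b_K^2=e_K(y)^2+e_K(z)^2+\osc_K(f,g)^2+\osc_K(y_d,0)^2+\osc_K(0,u)^2,
\]
and put $\beta(\cT)=[b]_\cT$. These numbers do not involve the discrete solution, and
\begin{equation}\label{sub}
b_{K'}^2+b_{K''}^2\le b_K^2\qquad\text{for the children $K',K''$ of $K$}.
\end{equation}
The proof below is a weighted form of the local energy argument of \cite{ns,dgs}.

\begin{theorem}\label{thm:eff}
Let $\cS\le\cT$ in $\bT$, and let $\eta$ be computed on $\cT$. Then
\begin{equation}\label{beta}
[b]_\cS\lesssim[\eta]_\cS.
\end{equation}
For each $\epsilon>0$ there is $C_\epsilon$, independent of $\cS$, $\cT$ and the data $f,g,y_d$, such that
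\begin{equation}\label{key}
[\eta]_\cM\le\epsilon[\eta]_\cS+C_\epsilon\big([b]_{\cN(\cM)}+\rho(\cT)\big)\qquad\forall\cM\subset\cS.
\end{equation}
\end{theorem}
\begin{proof}
We have $e_K(y)\lesssim\|\nabla\psi_y\|_{0,K}+\bar\eta_K$, and similarly for $z$. The oscillations of $u$ and $u_h$ on $K$ differ by at most $h_K^{1/2}\|u-u_h\|_{0,\partial K\cap\Gamma}$. Hence \eqref{beta} follows from \eqref{twolevel} and \eqref{relu}.

For \eqref{key}, note that $I\psi_y=Iy-\ul y$ and $I\psi_z=Iz-\ul z$. We subtract the equations as for \eqref{errA}, but now use Lemma \ref{lem:cons} with $v=y$ and $v=z$. This gives
\begin{multline}\label{errB}
|a_h(I\psi_y,Iw)-\langle u-u_h,\Pi^\partial w\rangle|\\+|a_h(I\psi_z,Iw)-(\psi_y,\Pi^ow)|\lesssim\sum_{K\in\cT}b_Ke_K(w).
\end{multline}
Let $|\ul v|_K^2=\|D\ul v\|_{0,K}^2+\tau_K\|v_h-\widehat v_h\|_{0,\partial K}^2$. By Lemma \ref{lem:cons} and inverse inequalities,
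\begin{equation}\label{inv}
|I\phi|_K\lesssim\min\big\{\|\nabla\phi\|_{0,K},\ h_K^{-1}\|\phi\|_{0,K}+h_K^{-1/2}\|\phi\|_{0,\partial K}\big\}\qquad\forall\phi\in H^1(K).
\end{equation}
We abbreviate
\begin{gather*}
\Lambda=\Lambda_\cS(\psi_y)+\Lambda_\cS(\psi_z),\qquad Z=W_\cS(\psi_y)+W_\cS(\psi_z)+\Lambda,\\ X=[b]_{\cN(\cM)}+\rho(\cT).
\end{gather*}

Let $\psi\in\{\psi_y,\psi_z\}$, and take $\varpi$ and $w$ from \eqref{test}. On an element $K\in\cT$ with barycenter $x_K$ and $K\subset Q\in\cS$, we write
\[
w=\varpi(x_K)\psi+\text{const}+\phi,\qquad\phi=\sum_P\omega_P^2\big(\chi_P-\chi_P(x_K)\big)(\psi-c_P).
\]
On $K$ we have $|\chi_P-\chi_P(x_K)|\lesssim h_K/h_Q$. We combine this with \eqref{inv} and the trace inequality $h_K\|v\|_{0,\partial K}^2\lesssim\|v\|_{0,K}^2+h_K\|v\|_{0,K}\|\nabla v\|_{0,K}$ for $v=\psi-c_P$. Since $h_K\le h_Q$, we get
\[
|I\phi|_K\lesssim\omega_Q^2\big(\lambda_K+\lambda_K^{1/2}\|\nabla\psi\|_{0,K}^{1/2}\big).
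\]
We also have $|I\psi|_K\lesssim\|\nabla\psi\|_{0,K}$. By \eqref{testb}, both $|(\Pi^o\psi,\Pi^ow)|$ and $|(\psi_y,\Pi^ow)|$ are $\lesssim\Lambda^2$. Therefore
\[
\sum_{K\in\cT}\varpi(x_K)|I\psi|_K^2\le a_h(I\psi,Iw)+C\Lambda^{1/2}Z^{3/2}\lesssim XZ+\Lambda^{1/2}Z^{3/2}.
\]
The last step uses \eqref{errB}, \eqref{testb}, \eqref{relu} and the fact that $w$ vanishes outside $\cN(\cM)$.

Since $j_K(\ul y)\le j_K(I\psi_y)+j_K(Iy)\lesssim|I\psi_y|_K+b_K$, and similarly for $\ul z$, we arrive at
\[
[\eta]_\cM^2\lesssim X^2+XZ+\Lambda^{1/2}Z^{3/2}.
\]
By \eqref{twolevel} and Lemma \ref{lem:ehr}, we have $Z\lesssim[\eta]_\cS$ and $\Lambda\le\epsilon'Z+C_{\epsilon'}\rho(\cT)$ for any $\epsilon'>0$. Young's inequality now gives \eqref{key}.
\end{proof}

\section{Optimality of the adaptive algorithm}
\label{sec6}
For $\cS\in\bT$, let $\cS^{(0)}=\cS$ and $\cS^{(m+1)}=\refine(\cS^{(m)},\cS^{(m)})$. The mesh $\cS^{(m)}$ is monotone in $\cS$ and in $m$, and each of its elements lies at least $m$ generations below $\cS$.

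\begin{algorithm}\label{alg}
Choose a tolerance $\varepsilon>0$, a bulk parameter $\theta\in(0,1)$ and an integer $n_0\ge1$. Start with $\cS_0=\cT_0$ and $m=0$. The steps $\ell=0,1,\dots$ are grouped into rounds, and a round consists of $n_0(m+1)$ steps of the following form.
\begin{description}
\item[SOLVE] Solve \eqref{hdg} on $\cT_\ell=\cS_\ell^{(m)}$.
\item[ESTIMATE] Compute $\eta$ on $\cT_\ell$ and $\rho_\ell=[\eta]_{\cS_\ell}$. Stop if $\rho_\ell\le\varepsilon$.
\item[MARK] Choose $\cM_\ell\subset\cS_\ell$ of minimal cardinality with $[\eta]_{\cM_\ell}^2\ge\theta\rho_\ell^2$.
\item[REFINE] Set $\cS_{\ell+1}=\refine(\cS_\ell,\cN(\cM_\ell))$.
\end{description}
Let $\mu_\ell=\min_{i\le\ell}\rho_i$. At the end of each round but the first, increase $m$ by one if $\mu_\ell$ exceeds half of its value at the end of the previous round.
\end{algorithm}

As long as $m=0$, this is the usual adaptive loop with the neighbors of marked elements also refined. Increasing $m$ is the safeguard. It plays the role of the mild grading in \cite{dst}, but no threshold has to be known. By \eqref{child},
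\begin{equation}\label{gain}
\rho(\cT_\ell)\le\kappa^{m/2}\rho_\ell.
\end{equation}
Thus the output satisfies $\|u-u_h\|_{0,\Gamma}\lesssim\varepsilon$ and $J(u_h)-J(u)\lesssim\varepsilon^2$. In this section constants may also depend on $\theta$ and $n_0$, but not on $\varepsilon$, $f$, $g$ or $y_d$.

\begin{lemma}\label{lem:lin}
The value of $m$ stays below a constant $m_*$. There is a constant $q<1$ such that $\mu_\ell\lesssim q^{\ell-i}\mu_i$ for all $i\le\ell$. In particular, the algorithm terminates.
\end{lemma}
\begin{proof}
Let $B_\ell=[b]_{\cS_\ell}$ and $B_\ell'=[b]_{\cN(\cM_\ell)}$, with $b$ taken on $\cT_\ell$. Both sequences of meshes are nested. Hence \eqref{child}, \eqref{sub} and \eqref{beta} give, at every step,
\begin{equation}\label{Bred}
B_{\ell+1}^2\le B_\ell^2-(1-\kappa)(B_\ell')^2,\qquad B_\ell\le C_1\rho_\ell.
\end{equation}
We apply \eqref{key} to $\cM_\ell$ with $\epsilon=\sqrt\theta/4$, and use \eqref{gain}:
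\[
\sqrt\theta\,\rho_\ell\le\big(\sqrt\theta/4+C_\epsilon\kappa^{m/2}\big)\rho_\ell+C_\epsilon B_\ell'.
\]
So there are constants $m_1$ and $C_2$ with $\rho_\ell\le C_2B_\ell'\le C_2B_\ell$ whenever $m\ge m_1$. For such steps, \eqref{Bred} gives $B_{\ell+1}\le q_1B_\ell$ with $q_1^2=1-(1-\kappa)(C_1C_2)^{-2}$.

Consider a round with $m\ge m_1$, first step $\ell\geq1$ and last step $\ell'\ge\ell+m$. Since $B_i$ is nonincreasing,
\[
\rho_{\ell'}\le C_2q_1^mB_\ell\le C_1C_2q_1^m\mu_{\ell-1}.
\]
Choose $m_*\ge m_1$ with $C_1C_2q_1^{m_*}\le1/2$. Then $m$ is never increased beyond $m_*$. Consequently the rounds have bounded length, and all but at most $m_*+1$ of the completed rounds halve $\mu$. This proves the lemma.
\end{proof}

For $t>0$, let $N(t)=\min\{\#\cT:\cT\in\bT,\ \beta(\cT)\le t\}$, which is finite by \eqref{child} and \eqref{sub}. As in \cite{ds}, we treat all $\theta<1$ by comparing $\cM_\ell$ with a set whose size is a fixed multiple of that of an optimal mesh. Here such a set is obtained from the common coarsening of the two meshes, and no lower bound on $m$ is needed.

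\begin{lemma}\label{lem:mark}
At every step at which elements are marked, $\#\cM_\ell\lesssim N(\rho_\ell)$.
\end{lemma}
\begin{proof}
Choose $\cS_*\in\bT$ with $\beta(\cS_*)\le\rho_\ell$ and $\#\cS_*=N(\rho_\ell)$, and let $\cS=\cS_\ell\wedge\cS_*$. Take $b$ and $\eta$ on $\cT_\ell$. Each element of $\cS$ belongs to $\cS_\ell$ or to $\cS_*$, so \eqref{sub} and \eqref{beta} give
\[
[b]_\cS^2\le[b]_{\cS_\ell}^2+\beta(\cS_*)^2\lesssim\rho_\ell^2.
\]
By \eqref{key} with $\cM=\cS$ and $\epsilon=1/2$, and by \eqref{gain}, it follows that $[\eta]_\cS\le C_3\rho_\ell$.

Fix $n$ with $\kappa^nC_3^2\le1-\theta$. Let $\mathcal R$ consist of the elements of $\cS_\ell$ that lie fewer than $n$ generations below $\cS$. By \eqref{child},
\[
[\eta]_{\cS_\ell\setminus\mathcal R}^2\le\kappa^n[\eta]_\cS^2\le(1-\theta)\rho_\ell^2.
\]
Thus $\mathcal R$ satisfies the marking criterion, and $\#\cM_\ell\le\#\mathcal R\le2^n\#\cS\le2^n\#\cS_*$.
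\end{proof}

Let $N_\varepsilon=\sum_\ell\#\cT_\ell$ be the total number of elements used by the algorithm.

\begin{theorem}\label{thm:opt}
Let $\theta\in(0,1)$, $n_0\ge1$ and $\sigma>0$ be arbitrary. If $N(t)\le At^{-1/\sigma}$ for $0<t\le\rho_0$, then
\[
N_\varepsilon\lesssim A\varepsilon^{-1/\sigma}\qquad(0<\varepsilon<\rho_0),
\]
with a constant that also depends on $\sigma$.
\end{theorem}
\begin{proof}
Let $\ell\ge1$. By (M1), (M2), Lemmas \ref{lem:lin} and \ref{lem:mark}, and $N(t)\ge1$,
\[
\#\cT_\ell\lesssim\#\cS_\ell\lesssim\sum_{i<\ell}N(\mu_i)\le A\sum_{i<\ell}\mu_i^{-1/\sigma}\lesssim A\mu_{\ell-1}^{-1/\sigma}.
\]
The final step $\ell_*$ satisfies $\mu_{\ell_*-1}>\varepsilon$. Summing over $\ell\le\ell_*$ and using Lemma \ref{lem:lin} once more gives the result.
\end{proof}

By \eqref{beta}, $\beta(\cT)\lesssim\rho(\cT)$ for all $\cT\in\bT$. Hence the algorithm attains every algebraic rate that the estimator can attain on the best meshes in $\bT$.

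\section{Convergence rates for the control}
\label{sec7}
We now determine these rates. Define
\begin{gather*}
\App(\cT;v)^2=\sum_{K\in\cT}\omega_K^2e_K(v)^2,\qquad\Osc(\cT;F,G)^2=\sum_{K\in\cT}\omega_K^2\osc_K(F,G)^2,\\
\mathcal O(\cT)=\Osc(\cT;f,g)+\Osc(\cT;y_d,0).
\end{gather*}
These quantities do not increase under refinement. We say that such a quantity \emph{has rate $\sigma$} if for every $n\ge1$ it is $\lesssim n^{-\sigma}$ on some mesh with $\lesssim n$ elements. By taking overlays, a sum of quantities with rate $\sigma$ has rate $\sigma$. In this section constants may also depend on the rates, on the constants in the assumed rates, on $u_a,u_b$, and on bounds for the norms of the data.

Recall that $\sigma_*=k$ if $d=2$ and $\sigma_*=\min\{2k/3,1\}$ if $d=3$. If $d=2$ or $k=1$, we put $\bar\sigma=\sigma_*=2k/d$. Otherwise $\bar\sigma$ is any number in $(0,1)$. We begin with piecewise polynomial data, for which graded meshes are constructed by bisection in the spirit of \cite{gm}.

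\begin{lemma}\label{lem:jack}
Let $F$ and $G$ be piecewise polynomials of degree at most $k$ on $\cS\in\bT$. Let $v=\cG(F,G)$ and
\[
A_Q^2=\|v\|_{1,Q}^2+h_Q^2\|F\|_{0,Q}^2+h_Q\|G\|_{0,\partial Q\cap\Gamma}^2.
\]
For each $M\ge1$ there is $\cT\ge\cS$ with $\#\cT\lesssim M\#\cS$ and
\[
\App(\cT;v)^2\lesssim M^{-2\bar\sigma}\sum_{Q\in\cS}\omega_Q^2A_Q^2.
\]
The constants are independent of $\cS$, $M$, $F$ and $G$.
\end{lemma}
\begin{proof}
Fix $Q\in\cS$, and put $H=h_Q$ and $\bar A_Q=\sum_{Q'\in\cN(Q)}A_{Q'}$.

\emph{Step 1: local $H^{3/2}$ regularity.} Let $\chi$ be a smooth cutoff function at scale $H$ that equals one within distance $cH$ of $Q$ and vanishes in $\Omega$ outside the patch $\cN(Q)$. Let $c_Q$ be the mean value of $v$ on this patch, and let $w=\chi(v-c_Q)$. The Poincar\'e and trace inequalities give
\[
H^{1/2}\|Lw\|_{0,\Omega}+\|\partial_nw\|_{0,\Gamma}\lesssim H^{-1/2}\bar A_Q.
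\]
The embedding $L^{2d/(d+1)}\subset H^{-1/2}$ and H\"older's inequality give $\|Lw\|_{-1/2,\mathbb R^d}\lesssim H^{1/2}\|Lw\|_{0,\Omega}$. By Lemma \ref{lem:32}, we conclude that $\|v\|_{3/2,Q^+}\lesssim H^{-1/2}\bar A_Q$, where $Q^+=\{x\in\Omega:\dist(x,Q)<cH\}$.

\emph{Step 2: higher derivatives.} Let $\Sigma$ be the set of vertices of $Q$ if $d=2$, and the union of its edges if $d=3$. Put $r(x)=\dist(x,\Sigma)$. We cover $Q\setminus\Sigma$ by balls $B$ whose radius is comparable to $r$ and whose doubles have bounded overlap. The radii are chosen so small that one of three cases occurs, with the relevant part of $2B$ contained in $Q^+$:
\begin{itemize}
\item $2B\subset Q$;
\item $B$ is centered on an interior face, and $2B$ lies in the two adjacent elements;
\item $B$ is centered on a boundary face, and $2B\cap Q$ is a half ball.
\end{itemize}
In the first case \eqref{interior} applies to $v$. In the second case it holds with piecewise seminorms, by regularity for transmission problems with a flat interface. In the third case it holds on half balls with the additional term $\sum_{i\le k}r^i|G|_{i,2B\cap\partial Q}$, by regularity for the Neumann problem. For both regularity results see \cite[Chap.~4]{mclean}. In the third case the subtracted affine function $p$ also changes the Neumann datum. This change is controlled by testing the equation with a bump function, which gives
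\[
r^{(d-1)/2}|\partial_np|\lesssim\|G\|_{0,2B\cap\partial Q}+r^{-1/2}\|\nabla(v-p)\|_{0,2B\cap Q}+r^{1/2}\|\Delta v\|_{0,2B\cap Q}.
\]
We sum over the balls, and use Step 1 and inverse inequalities for $F$ and $G$. The result is $\|r^{k-1/2}\nabla^{k+1}v\|_{0,Q}\lesssim H^{-1/2}\bar A_Q$.

\emph{Step 3: local errors.} For a descendant $K\subset Q$, introduce the relative lengths
\[
h=\frac{h_K}H,\qquad t=\frac{\max\{h_K,\dist(K,\partial Q)\}}H,\qquad\varrho=\frac{\max\{h_K,\dist(K,\Sigma)\}}H,
\]
so that $h\le t\le\varrho\lesssim1$. Put $\nu_K=h^{2k}(t\varrho)^{1/2-k}$. Distinguishing the cases $\dist(Q,\Gamma)\ge H$ and $\dist(Q,\Gamma)<H$, we find $\delta_Q/\delta_K\lesssim1/t$. Hence $\omega_K\lesssim\omega_Qh^kt^{1/2-k}$. Estimating $e_K(v)$ as at the end of the proof of Lemma \ref{lem:dual}, with $\Sigma$ in place of $\Gamma$, we get
\[
\omega_Ke_K(v)\lesssim\omega_Q\nu_KH^{1/2}\big(|\nabla v|_{1/2,K}+\|r^{k-1/2}\nabla^{k+1}v\|_{0,K}\big).
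\]
By Steps 1 and 2, the asserted error bound holds on any $\cT\ge\cS$ whose elements satisfy $\nu_K\le\epsilon:=M^{-\bar\sigma}$.

\emph{Step 4: counting.} By (M2), it suffices to show that $\lesssim M$ descendants $K\subset Q$ have $\nu_K>\epsilon$. Group them by the dyadic sizes of $h$, $t$ and $\varrho$. A comparison of volumes shows that each group has $\lesssim t\varrho h^{-d}$ members.

Let $d=2$ or $k=1$. Summing over $h^{2k}\gtrsim\epsilon(t\varrho)^{k-1/2}$ bounds the count by a constant times
\[
\epsilon^{-d/(2k)}\sum_{t,\varrho}(t\varrho)^{1-d(2k-1)/(4k)}\lesssim M,
\]
because the exponent of $t\varrho$ is positive.

Let $d=3$ and $k\ge2$, and put $\gamma=1/\bar\sigma>1$. The count is at most $M\sum_K\nu_K^\gamma$, and
\begin{align*}
\sum_K\nu_K^\gamma&\lesssim\sum_{h\le t\le\varrho}h^{2k\gamma-3}(t\varrho)^{1-(k-1/2)\gamma}\\
&\lesssim\sum_{t\le\varrho}t^{(k+1/2)\gamma-2}\varrho^{1-(k-1/2)\gamma}\lesssim\sum_\varrho\varrho^{\gamma-1}\lesssim1.\qedhere
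\end{align*}
\end{proof}

\begin{lemma}\label{lem:direct}
If $\Osc(\cdot\,;F,G)$ has rate $\sigma>0$ and $\sigma\ne\bar\sigma$, then $\App(\cdot\,;\cG(F,G))$ has rate $\min\{\sigma,\bar\sigma\}$.
\end{lemma}
\begin{proof}
Using overlays, choose nested meshes $\cT^i$, $i\ge0$, with $\#\cT^i\lesssim2^i$ and $\Osc(\cT^i;F,G)\lesssim2^{-i\sigma}$. Let $F_i$ and $G_i$ be the projections of $F$ and $G$ on $\cT^i$, and put $F_{-1}=G_{-1}=0$. For an integer $n\ge0$ we split
\[
\cG(F,G)=\sum_{i=0}^nv_i+\cG(F-F_n,G-G_n),\qquad v_i=\cG(F_i-F_{i-1},G_i-G_{i-1}).
\]
If data $(F',G')$ have vanishing projections on a mesh $\cT$, then \eqref{cons2} and Lemma \ref{lem:stab} with $\cS=\cT$ give
\begin{equation}\label{orth}
\sum_{K\in\cT}\omega_K^2\|\cG(F',G')\|_{1,K}^2\lesssim\Osc(\cT;F',G')^2.
\end{equation}
Hence the last term of the splitting has $\App(\cT^n;\cdot)\lesssim2^{-n\sigma}$.

For $i\ge1$, the data of $v_i$ have vanishing projections on $\cT^{i-1}$, and their oscillation there is at most $\Osc(\cT^{i-1};F,G)$. By \eqref{orth}, the sum $\sum_Q\omega_Q^2A_Q^2$ for $v_i$ is $\lesssim2^{-2i\sigma}$ on $\cT^{i-1}$, and therefore also on $\cT^i$. For $i=0$ this sum is bounded by a constant.

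We apply Lemma \ref{lem:jack} to $v_i$ on $\cT^i$ with $M=\max\{1,2^{n-i}l_i^{-2}\}$. Here $l_i=n-i+1$ if $\sigma<\bar\sigma$, and $l_i=i+1$ if $\sigma>\bar\sigma$. The overlay $\cT$ of the resulting meshes has $\lesssim\sum_{i\le n}(2^i+2^nl_i^{-2})\lesssim2^n$ elements, and
\[
\App(\cT;\cG(F,G))\lesssim2^{-n\sigma}+\sum_{i=0}^n2^{-i\sigma-(n-i)\bar\sigma}l_i^{2\bar\sigma}\lesssim2^{-n\min\{\sigma,\bar\sigma\}}.\qedhere
\]
\end{proof}

The next lemma takes the place of the usual structural assumption on the active set.

\begin{lemma}\label{lem:act}
If $\App(\cdot\,;z)$ has rate $t\in(0,\bar\sigma]$, then $\Osc(\cdot\,;0,u)$ has a rate larger than $t$.
\end{lemma}
\begin{proof}
Note that $\Osc(\cT;0,u)^2=\sum_Kh_K^2\|u-\Pi^\partial u\|_{0,\partial K\cap\Gamma}^2$. The number of descendants that touch $\Gamma$ and have $h_K>n^{-1/(d-1)}$ is $\lesssim n$.

Let $d=3$. By \eqref{jk}, $z|_\Gamma\in H^1(\Gamma)$, and hence $u\in H^1(\Gamma)$. Removing the above descendants by (M2) gives the rate $1>\bar\sigma$.

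Let $d=2$. Take $\cT$ with $\#\cT\lesssim n$ and $\App(\cT;z)\lesssim n^{-t}$, and put $u_n=\Pi_{U_{ad}}(-\alpha^{-1}\Pi^oz|_\Gamma)$. By \eqref{proj}, $\|u-u_n\|_{0,\Gamma}\lesssim n^{-t}$. A nonconstant polynomial of degree at most $k$ takes each value at most $k$ times. Hence $u_n$ is a piecewise polynomial of degree at most $k$ with $\lesssim n$ breakpoints. By (M2), there is a mesh $\cT'$ with $\lesssim n\log(2n)$ elements such that $h_K\le n^{-1}$ if $K$ touches $\Gamma$, and $h_K\le n^{-t-1}$ if $K$ contains a breakpoint. Then
\[
\Osc(\cT';0,u)\le n^{-1}\|u-u_n\|_{0,\Gamma}+n^{-t-1}\|u_n\|_{0,\Gamma}\lesssim n^{-t-1}.
\]
This gives every rate below $t+1$.
\end{proof}

We say that Algorithm \ref{alg} \emph{has rate $\sigma$} if $N_\varepsilon\lesssim\varepsilon^{-1/\sigma}$ for $0<\varepsilon\le1$. Its output then satisfies
\[
\|u-u_h\|_{0,\Gamma}\lesssim N_\varepsilon^{-\sigma},\qquad J(u_h)-J(u)\lesssim N_\varepsilon^{-2\sigma}.
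\]

\begin{theorem}\label{thm:main}
Let $f,y_d\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, and let $k\ge1$, $\alpha>0$, $\theta\in(0,1)$ and $n_0\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] For $0<\sigma<\sigma_*$, Algorithm \ref{alg} has rate $\sigma$ if and only if the data oscillation $\mathcal O$ has rate $\sigma$.
\item[(ii)] If $d=2$ or $k=1$, and $\mathcal O$ has a rate larger than $2k/d$, then Algorithm \ref{alg} has rate $2k/d$.
\end{enumerate}
\end{theorem}
\begin{proof}
On the final mesh $\mathcal O\lesssim\varepsilon$, which proves necessity in (i). For the other claims, let $\mathcal O$ have rate $\sigma$. We may assume $\sigma<\bar\sigma$ in case (i), and we have $\sigma>\bar\sigma$ in case (ii). Put $t_*=\min\{\sigma,\bar\sigma\}$ and write
\[
y=\cG(f,g)+\cG(0,u),\qquad z=\cG(y,0)-\cG(y_d,0).
\]
By Lemma \ref{lem:direct}, $\App$ has rate $t_*$ for $\cG(f,g)$ and for $\cG(y_d,0)$.

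Suppose that $\App(\cdot\,;y)$ has rate $t\in[0,t_*]$, which is trivially true for $t=0$. Let $t'=\min\{t+1/2,t_*\}$. Since $\osc_K(y,0)\lesssim h_K^2e_K(y)$, an overlay with a quasi-uniform mesh shows that $\Osc(\cdot\,;y,0)$ has rate $t+2/d>t'$. We apply Lemma \ref{lem:direct} with a rate slightly above $t'$ and different from $\bar\sigma$, and find that $\App(\cdot\,;z)$ has rate $t'$. By Lemma \ref{lem:act}, $\Osc(\cdot\,;0,u)$ has a rate larger than $t'$. Another application of Lemma \ref{lem:direct} shows that $\App(\cdot\,;y)$ has rate $t'$.

After finitely many repetitions we reach $t'=t_*$. Therefore
\[
\beta\le\App(\cdot\,;y)+\App(\cdot\,;z)+\mathcal O+\Osc(\cdot\,;0,u)
\]
has rate $t_*$, and Theorem \ref{thm:opt} completes the proof.
\end{proof}

\begin{example}
Let $d=2$ and $f=g=0$, and let $y_d$ be the indicator function of a Lipschitz domain $D$ with $\overline D\subset\Omega$. By (M2), $\lesssim n$ elements suffice to achieve $h_K\le1/n$ along $\partial D$, and then $\mathcal O\lesssim n^{-k-1}$. Hence the control error is $O(N_\varepsilon^{-k})$ for every $k$, although the target is discontinuous and the mesh need not fit its jump.
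\end{example}

For $s\ge0$, let $\mathcal D^s$ be the space of data with $f,y_d\in H^s(\Omega)$ and $g\in H^{s+1/2}$ on each flat side of $\Gamma$.

\begin{corollary}\label{cor}
For data in $\mathcal D^s$, Algorithm \ref{alg} has every rate below
\[
\sigma=\min\Big\{\sigma_*,\ \frac{k+s+1}d,\ \frac{s+3/2}{d-1}\Big\}.
\]
It has the rate $\sigma$ itself if only one of the three numbers attains the minimum, except possibly when $d=3$, $k\ge2$ and $\sigma=1$. In particular, the table in Section \ref{sec1} holds. The constants are uniform on bounded subsets of $\mathcal D^s$.
\end{corollary}
\begin{proof}
For $s\ge k+1/2$ the minimum is attained only by $\sigma_*$, so we may assume $s\le k+1/2$. Polynomial approximation then gives $\mathcal O(\cT)\lesssim\max_{K\in\cT}\omega_Kh_K^{s+1}$. We count the descendants with $\omega_Kh_K^{s+1}>\epsilon$.

For dyadic $h\le t$, there are $\lesssim th^{-d}$ descendants with $h_K\approx h$ and $\delta_K\approx t$. Only those with $h^{k+s+1}\gtrsim\epsilon t^{k-1/2}$ matter, and this forces $t\gtrsim t_0=\epsilon^{1/(s+3/2)}$. Summing over $h$ bounds the count by a constant times
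\[
\sum_{t_0\lesssim t\lesssim1}t\,(\epsilon t^{k-1/2})^{-d/(k+s+1)}.
\]
This is a geometric sum whose extreme terms are of size $\epsilon^{-d/(k+s+1)}$ and $\epsilon^{-(d-1)/(s+3/2)}$. By (M2), $\mathcal O$ has rate $\min\{(k+s+1)/d,(s+3/2)/(d-1)\}$, with a logarithmic loss if the two numbers coincide. Now apply Theorem \ref{thm:main}.
\end{proof}

Finally, we show that the exponent $(s+3/2)/(d-1)$ is a limit for all methods.

\begin{theorem}\label{thm:low}
For each $s\ge0$ there are a bounded set $\mathcal B\subset\mathcal D^s$ and $c>0$ with the following property. If a map $\mathcal A:\mathcal B\to L^2(\Gamma)$ takes fewer than $2^n$ values, then
\[
\sup_{(f,y_d,g)\in\mathcal B}\|u-\mathcal A(f,y_d,g)\|_{0,\Gamma}\ge c\,n^{-(s+3/2)/(d-1)}.
\]
\end{theorem}
\begin{proof}
Let $V$ be spanned by $n$ translates of a smooth radial bump function, scaled to radius $h\approx n^{-1/(d-1)}$. We center them on one flat side of $\Gamma$, with supports that are disjoint and avoid the other sides. Every $\phi\in V$ satisfies $\partial_n\phi=0$, and by scaling
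\[
\|\phi\|_{L^\infty(\Omega)}\lesssim\|\phi\|_{s+2,\Omega}\lesssim h^{-s-3/2}\|\phi\|_{0,\Gamma}.
\]
Let $\bar u=(u_a+u_b)/2$ and $R=c_0h^{s+3/2}$. If $c_0$ is small and $\|\phi\|_{0,\Gamma}\le R$, then $u=\bar u+\phi|_\Gamma$ belongs to $U_{ad}$. Together with $y=0$ and $z=-\alpha(\bar u+\phi)$, it solves \eqref{opt} for the data
\[
f=0,\qquad g=-u,\qquad y_d=\alpha(\bar u+L\phi).
\]
These data are bounded in $\mathcal D^s$ uniformly in $n$ and $\phi$, and we let $\mathcal B$ consist of all of them. The corresponding optimal controls contain an $n$-dimensional ball of radius $R$ in $L^2(\Gamma)$. By a comparison of volumes, fewer than $2^n$ balls of radius $R/2$ cannot cover it.
\end{proof}

The control computed on a mesh with $N$ elements is determined by the bisection tree and by $O(N)$ coefficients of $\widehat z_h|_\Gamma$ in an orthonormal basis. For bounded data it can be stored in $O(N\log N)$ bits without affecting an algebraic rate. Theorem \ref{thm:low} therefore shows that no method with this much storage has a larger worst-case exponent than Algorithm \ref{alg} if $d=2$ and $k>s+2$, or if $d=3$, $k\ge2$ and $s<1/2$.

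\section{Conclusions}
\label{sec8}
Weighting the HDG indicators by the mesh size and the distance to the boundary gives an estimator that bounds the error of the Neumann boundary control on every Lipschitz polygon and polyhedron. The resulting adaptive algorithm is rate optimal for this estimator without smallness conditions. Below the ceiling $\sigma_*$, its rate is determined by the data oscillation alone. This doubles the energy rate on polygons with smooth data, and reaches the entropy exponent of the problem in the cases stated after Theorem \ref{thm:low}.

For an individual problem, optimality is relative to the weighted error $\beta$. The control error itself can be smaller, for instance if the constraint is active everywhere. The constants, including $m_*$, depend on $\alpha$ and $k$, and we have counted elements rather than arithmetic operations. We have not decided whether the safeguard can be omitted. Lemma \ref{lem:mark} holds without it, so only the linear convergence is in question.

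\end{document}
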